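# Limits of Market Incentives for AI Safety under Finite Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A model provider can profit from safety training if downstream firms pay more for a safer model. Tsoy (2026) quantifies this incentive when the firms observe the training. We determine how much of it survives when they see only a report on $N$ test prompts before bargaining. We use the first-order subscription-fee model of that work, in which $n$ upstream data points give accident rate $n^{-\theta}$, and we exclude contracts signed before the audit. If the report is monotone in the number of failures, a provider that invests at all delivers a model that fails each prompt with probability above $1/(1+\theta N)$. This holds in every equilibrium, whatever the market size, downstream fines, or data subsidies. For arbitrary reports, the accident rate is at least of order $(NW)^{-\theta/(1+2\theta)}$, unless the firms do better with their own data. Here $W$ measures the provider's stake, and observed training gives order $W^{-\theta/(1+\theta)}$. In explicit asymptotic ranges, we construct equilibria that attain both bounds, including their leading constants. The optimal report flags a model that fails once but almost always passes a model that fails more often.

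## 1 Introduction

Firms that deploy a large language model (LLM) bear the cost of its accidents, while much of the training that prevents them happens upstream. Whether markets pass the firms' demand for safety on to the provider is therefore a basic question for AI governance.

Tsoy (2026) gives a positive answer. Through bargaining, the provider receives a share of the value that its safety data create for every client. Its investment grows without bound as that value rises or its data become cheaper, so a regulator can stimulate it with downstream fines or subsidies. This argument requires the firms to know how safe the model is when they bargain. In practice they see evaluation results, and a finite evaluation says little about a model that rarely fails.

**Contributions.** We keep the payoffs, scaling law, and order of moves of Tsoy's subscription-fee model and replace observation by an audit with $N$ prompts. We then bound what this fee mechanism can achieve.

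First, we prove a ceiling for monotone reports, which include raw scores, grades, and threshold certificates. A trained model fails each prompt with probability above $1/(1+\theta N)$, where $\theta$ is the upstream scaling exponent (Theorem 5.1). No economic parameter enters this bound. A zero-tolerance certificate attains it asymptotically for intermediate audit sizes (Proposition 5.2).

Second, we prove a lower bound for all reporting rules and all equilibria (Theorem 5.3). A non-monotone rule breaks the ceiling and attains this bound asymptotically (Theorem 5.4). The construction needs two prompts if the untrained model fails every prompt, and logarithmically many otherwise.

Third, we find the audit size that Tsoy's prediction requires. Suppose observed investment would reduce the accident rate to $R^{\mathrm{obs}}$, far below what the firms reach alone. Then some report and equilibrium achieve $O(R^{\mathrm{obs}})$ if and only if $N=\Omega(1/R^{\mathrm{obs}})$ (Proposition 5.5). Necessity persists under bounded multiplicative training noise (Appendix B).

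## 2 Related Work

**Safety incentives in AI supply chains.** Our starting point is Tsoy (2026), whose observed-investment solution is our benchmark. Laufer et al. (2025) show that weak downstream regulation can reduce safety, also with observed upstream investment. Burnat and Davidson (2026) study enforcement that depends on verifiable evidence, but their deployer observes the vendor's mitigation. These works do not relate attainable safety to the size of a test set.

**Delegated learning.** Saig et al. (2023) and Ananthakrishnan et al. (2024) study a hidden training-set size that is evaluated on a finite test set. Their principal commits to a contract before training. Under a power law like ours, Ananthakrishnan et al. obtain a $1-1/e$ fraction of the first-best utility from a single test point. We show that test size becomes a binding constraint when the fee is negotiated afterwards.

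**Imperfectly observed actions.** Bagwell (1995) observes that a full-support signal cannot reward a first mover in a pure equilibrium. Our Lemma 4.1 is an instance of this. Van Damme and Hurkens (1997) show that mixing restores commitment as the noise vanishes, and Gul (2001) studies mixed investment in a hold-up problem. Our bounds quantify how small the noise must be relative to the stakes.

**Ratings and monitoring.** Paying an agent according to a posterior expectation comes from the career-concerns literature (Holmström, 1999). Dewatripont et al. (1999) express the resulting incentive as a covariance with the likelihood score. Hörner and Lambert (2021) design ratings that maximize effort and find that effort may lower some future ratings. These models have exogenous uncertainty about ability, whereas our uncertainty must come from the provider's own randomization. Sugaya and Wolitzky (2023) bound incentives in repeated games using the variance of rewards and the informativeness of monitoring. We use a similar Cauchy–Schwarz step and obtain the variance from the provider's indifference condition. To our knowledge, the ceiling, the general rate, and the matching constructions are new.

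## 3 Framework

One provider serves $m$ competing firms. The provider chooses a safety investment $n\ge1$, where $n=1$ denotes the untrained model. Firm $i$ pays a subscription fee $t_i$ and collects $k_i\ge0$ data points of its own.

**Objectives.** We take as given the first-order payoffs that Tsoy (2026, Section 4) derives from Cournot competition. Firm $i$'s gain from access and the provider's profit are

$$
A\Big(\delta-\frac{b}{(k_i+n^\rho)^\beta}\Big)-\lambda k_i-t_i
\qquad\text{and}\qquad
\sum_i t_i-\lambda_p(n-1).
$$

Here $A$ is the sensitivity of profit to marginal cost and is proportional to market size. The parameter $\delta$ is the cost saving from the LLM, $b$ scales the cost of accidents, and $\lambda,\lambda_p$ are data prices. All are positive. The learning exponent is $\beta>0$, and $\rho\in(0,1)$ is the transferability of upstream data.

**Actions.** The reporting rules are public and fixed in advance. Play proceeds as follows.

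1. The provider privately chooses $n$, possibly at random.
2. The model is audited, and firm $i$ receives a report $s_i$.
3. Each firm bargains with the provider. The fee is the Nash bargaining solution for the firm's expected gain given $s_i$, with provider weight $\phi\in(0,1)$.
4. With access to the model, each firm learns $n$, chooses $k_i$, and competes.

Only the information at the bargaining stage differs from the original game. As in that game, there are no warranties, and fees are not reopened later.

## 4 Game-Theoretic Model

### 4.1 Safety-Related Elements

We call $(k_i+n^\rho)^{-\beta}$ the accident rate. It is the reducible part of the risk, normalized to one for the untrained model. Define

$$
\theta=\rho\beta,\qquad r(n)=n^{-\theta},\qquad k_m=(\beta bA/\lambda)^{1/(1+\beta)},\qquad R_0=\min(1,k_m^{-\beta}).
$$

A firm chooses $k_i=\max(0,k_m-n^\rho)$ (Tsoy, 2026, Proposition 5.1). Its accident rate is therefore $R(n)=\min(r(n),R_0)$, and $R_0$ is the rate it reaches alone. Its total safety cost is $Ab\,v(n)$, where

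$$
v(n)=\min_{k\ge0}\Big\{(k+n^\rho)^{-\beta}+\frac{\lambda k}{Ab}\Big\}
=R(n)+\beta k_m^{-1-\beta}\max(0,k_m-n^\rho).
$$

The function $v$ is strictly decreasing and satisfies

$$
R\le v\le(1+\beta)R,\qquad v(n)=R(n)=r(n)\ \text{ whenever } r(n)\le R_0. \tag{1}
$$

Put $v_0=v(1)$ and $\omega=R_0/v_0\in[1/(1+\beta),1]$. We assume $\delta>bv_0$, so adoption is profitable under every belief.

### 4.2 Audit-Related Elements

An audit has $N\ge1$ prompts. The model fails each one independently with probability

$$
p(n)=\eta\, n^{-\theta},\qquad \eta\in(0,1].
$$

The case $\eta=1$ describes prompts selected to break the untrained model.

Firm $i$'s report lies in a finite set and is drawn from a *rule* $Q_i(\cdot\mid Y_i)$, where $Y_i\sim\mathrm{Bin}(N,p(n))$ counts failures. The joint distribution across firms is unrestricted. The model thus covers both one public audit and $m$ private audits of $N$ prompts each.

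A rule is *monotone* if its reports can be ordered so that

$$
Q(s\mid y)\,Q(s'\mid y')\ \ge\ Q(s'\mid y)\,Q(s\mid y')\qquad\text{for all } s<s',\ y<y'. \tag{2}
$$

Examples are the count itself, any monotone function of the count, and any pass/flag rule whose flag probability is non-decreasing in the count.

### 4.3 Investment Problem and Outcomes

Let $\mu$ be the distribution of $n$, and let $X_i=x_i(s_i)=\mathbb E[v(n)\mid s_i]$. For a report of probability zero, $x_i$ may take any value in $[0,v_0]$. Bargaining gives $t_i=\phi A(\delta-bX_i)$. Taking the functions $x_i$ as given, the provider minimizes

$$
H(n)=n+W\,G(n),\qquad G(n)=\frac1m\sum_i\mathbb E[x_i(s_i)\mid n],\qquad W=\frac{m\phi Ab}{\lambda_p}. \tag{3}
$$

We call $W$ the provider's *stake*. An *equilibrium* consists of $\mu$ and beliefs as above such that $\mu$ is supported on the minimizers of $H$. Since $G$ is continuous and bounded, this support is compact. The outcome of interest is the expected accident rate $\bar R=\mathbb E_\mu R(n)$.

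When $n$ is observed, Theorem 5.2 of Tsoy (2026) gives the accident rate

$$
R^{\mathrm{obs}}=\min\big(R_0,\ (\theta W)^{-\theta/(1+\theta)}\big).
$$

We write $N_*=W^{\theta/(1+\theta)}$, so the second term has order $1/N_*$.

Asymptotic statements refer to sequences of instances with $\beta,\rho,\eta$ fixed. Varying $\lambda_p$ and $\lambda$ produces every pair $W>0$, $R_0\in(0,1]$ without affecting Tsoy's absence-of-disruption assumption.

**Lemma 4.1.** *For any rules, $n=1$ is an equilibrium, and no other pure investment is.*

Firms that are sure of $n$ attribute every failure to chance. Safety is rewarded only if they have reason to doubt it, so we must consider mixed investments.

## 5 Safety Investments

**Monotone reports.** Our first bound does not involve the stake.

**Theorem 5.1.** *Suppose all rules are monotone. In every equilibrium, every $n>1$ in the support of $\mu$ satisfies*

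$$
p(n)>\frac1{1+\theta N}.
$$

*Consequently, $\bar R\ge\min\big(R_0,\ 1/(\eta(1+\theta N))\big)$.*

For example, take $\theta=0.2$ and $N=1000$. A trained model then fails more than one prompt in $201$, even if data are almost free.

The reason is that a bad report lowers the fee only if the provider sometimes chooses a worse model. That choice must be as profitable as the better one. The expected fee reduction therefore equals the saving in training cost, however valuable safety is to the firms.

To show tightness, we use the following rules for $\zeta\in[0,1]$:

> **Rule $Q_\zeta$.** Pass the model after no failures. Flag it after exactly one failure. After two or more failures, flag it with probability $\zeta$ and otherwise pass it.

The rule $Q_1$ is the monotone zero-tolerance certificate.

**Proposition 5.2.** *Suppose $NR_0\to\infty$ and $N=O(N_*)$. Then $Q_1$ has equilibria with*

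$$
\bar R\le\frac{1+o(1)}{\theta\eta N}+O\Big(\frac{N^{1/\theta}}{W}\Big).
$$

*If $N=o(N_*)$, they satisfy $\bar R=(1+o(1))/(\theta\eta N)$, which matches Theorem 5.1.*

**Arbitrary reports.** We now let the auditor use any rule. Put $\kappa=\omega/(\theta^2\eta NW)$ and

$$
\Lambda=\min_{r>0}\big\{r+\kappa\, r^{-(1+\theta)/\theta}\big\}
=\frac{1+2\theta}{1+\theta}\Big(\frac{(1+\theta)\,\omega}{\theta^3\eta NW}\Big)^{\theta/(1+2\theta)}. \tag{4}
$$

The first term in the minimum is the accident rate of a trained model. The second is the cost of the doubt needed to reward that training: the provider must sometimes deliver a much worse model. In terms of $N_*$,

$$
\Lambda=\Theta\Big(\frac1{N_*}\Big(\frac{N_*}{N}\Big)^{\theta/(1+2\theta)}\Big). \tag{5}
$$

**Theorem 5.3.** *For all rules and every equilibrium,*

$$
\bar R\ \ge\ \Big(\frac1\Lambda+\frac2{R_0}\Big)^{-1}.
$$

**Theorem 5.4.** *Suppose $2\le N=o(N_*)$, $\Lambda=o(R_0)$, and $(1-\eta)^{N-1}\le\Lambda/2$. Then there are $\zeta\to0$ and equilibria under $Q_\zeta$ with $\bar R=(1+o(1))\Lambda$.*

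The last hypothesis is automatic when $\eta=1$. Otherwise it holds once $N\ge C\log W$ for a suitable constant $C$.

In this range, no rule improves on $Q_\zeta$ even in the leading constant. In the constructed equilibrium, the provider mixes between one trained model and the untrained one. The rule flags the untrained model only about $1+\theta$ times as often as the trained one. A flag can then carry a fee reduction far above the training cost while the provider stays indifferent. This large reduction deters intermediate investments, which produce exactly one failure too often.

Table 1 compares the three information structures.

**Table 1.** Lowest equilibrium accident rate, up to a factor $1+o(1)$, when $NR_0\to\infty$ and the hypotheses of Theorem 5.4 hold.

| Information at bargaining | Accident rate | Order for $\theta=1/2$ |
|---|---|---|
| Observed investment (Tsoy, 2026) | $(\theta W)^{-\theta/(1+\theta)}$ | $W^{-1/3}$ |
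| Best arbitrary report | $\Lambda$ | $(NW)^{-1/4}$ |
| Best monotone report | $1/(\theta\eta N)$ | $1/N$ |

**Required audit size.** Report design improves small audits, but it does not reduce the order of the audit size needed to match observation.

**Proposition 5.5.** *Suppose $R^{\mathrm{obs}}=o(R_0)$. Rules and equilibria with $\bar R=O(R^{\mathrm{obs}})$ exist if and only if $N=\Omega(1/R^{\mathrm{obs}})$. When they exist, monotone rules suffice.*

## 6 Effects of Regulation

**Indirect regulations.** Downstream fines raise $b$, and subsidies to the provider lower $\lambda_p$. Both raise $W$, which drives the provider's investment when it is observed. Under monotone reports, Theorem 5.1 keeps every $n>1$ below $(\eta(1+\theta N))^{1/\theta}$ for all such policies. Any improvement beyond this ceiling must come from the firms' own data, through $R_0$.

**Sharing test results.** Our lower bounds depend on the number of prompts behind each firm's report. Private audits therefore do not add up.

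**Proposition 6.1.** *Suppose each firm privately runs $N$ independent prompts, and only monotone rules are allowed.*

*(a) If $\beta\ge1$, $k_m\ge1/(1-\rho)$, and $N\le k_m$, then $\bar R=R_0$ in every equilibrium.*

*(b) If $NR_0\to\infty$ and $mN=o(N_*)$, pooling the audits divides the infimum of $\bar R$ over rules and equilibria by $(1+o(1))m$.*

Part (a) covers firms whose test sets are no larger than their stand-alone training level $k_m$. Under its assumptions, the provider contributes nothing to deployed safety, however large its stake.

**Upstream fines.** A regulator can commit to a penalty that does not depend on beliefs. The next observation adapts the linear contract of Ananthakrishnan et al. (2024).

**Proposition 6.2.** *Suppose the regulator runs one additional prompt and fines the provider $m\phi Ab/\eta$ if it fails. For any rules, the modified game has a pure equilibrium with $\bar R=R^{\mathrm{obs}}$.*

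A lump-sum rebate can keep the provider in the market without changing its incentives. When $R^{\mathrm{obs}}=o(R_0)$, one prompt backed by commitment thus achieves what bargaining needs $\Omega(1/R^{\mathrm{obs}})$ prompts to approximate.

## 7 Conclusion

We measured how far subscription-fee bargaining can reward safety training that is seen only through an audit. Monotone reports impose a ceiling that no stake overcomes. Non-monotone reports can break it, but they give a worse exponent in the stake than observation does. Larger audits, pooled results, and committed upstream penalties each relax these limits.

**Limitations.** We use first-order payoffs and exclude warranties, signaling through offers, and repeated play. We do not treat token fees, because higher usage then rewards the provider directly through a term that the first-order model omits. The ceiling and the sharp constants are proved for a deterministic scaling law. With training noise we prove only the weaker bound in Appendix B.

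Our constructions select a favorable equilibrium, and the no-investment equilibrium always remains. For $\eta<1$ and sub-logarithmic $N$, we have no construction matching Theorem 5.3. Finally, we use $Q_\zeta$ to establish tightness and do not recommend it, since a model that can fail on purpose could exploit it.

**Future directions.** It remains to find the optimal rate under training noise. It would also be useful to know how far token fees or competition between providers can substitute for larger audits.

## A Proofs

We often parametrize investment by the failure probability $p\in(0,\eta]$. The corresponding investment is $\nu(p)=(\eta/p)^{1/\theta}$, and $\nu'(p)=-\nu(p)/(\theta p)$.

### A.1 Proof of Lemma 4.1

The beliefs $x_i\equiv v_0$ are consistent with $n=1$. They make $G$ constant, so $n=1$ is optimal.

Now suppose $\mu$ is a point mass at $n>1$. Then $p(n)\in(0,1)$, so every report that a rule can generate has positive probability. All such reports give $x_i=v(n)$. Again $G$ is constant, and the only minimizer of $H$ is $1$, a contradiction. ∎

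### A.2 Proof of Theorem 5.1

Let $n_1>1$ be the largest point of the support. It suffices to bound $p_1=p(n_1)$. By Lemma 4.1, the support contains some $n_2<n_1$. Put $p_2=p(n_2)$, so that $0<p_1<p_2\le\eta$. Every count has positive probability because $\mu((1,\infty))>0$.

**Beliefs are monotone.** We use two standard facts (Milgrom, 1981). Let $Z$ have conditional probabilities $K(z\mid u)$ given $U=u$, where $K$ satisfies (2). Let $h$ be bounded and non-decreasing. Then

1. $\mathbb E[h(U)\mid Z=z]$ is non-decreasing over values $z$ of positive probability;
2. $\mathbb E[h(Z)\mid U=u]$ is non-decreasing in $u$.

After clearing denominators, each difference is a sum or integral of increments of $h$ multiplied by $K(z\mid u)K(z'\mid u')-K(z'\mid u)K(z\mid u')\ge0$.

The binomial kernel satisfies (2), and $v$ increases with $p$. By the first fact, $w_y=\mathbb E[v\mid Y_i=y]$ is non-decreasing in $y$, and $x_i(s)=\mathbb E[w_{Y_i}\mid s_i=s]$ is non-decreasing in $s$. By the second,

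$$
g_y=\frac1m\sum_i\sum_s Q_i(s\mid y)\,x_i(s)
$$

is non-decreasing in $y$.

**The marginal penalty decays slowly.** The provider minimizes $\nu(p)+\Gamma(p)$, where $\Gamma(p)=W\sum_y g_y\binom Ny p^y(1-p)^{N-y}$. We have

$$
\Gamma'(p)=WN(1-p)^{N-1}\sum_{y=0}^{N-1}(g_{y+1}-g_y)\binom{N-1}{y}\Big(\frac p{1-p}\Big)^y .
$$

The sum is non-decreasing in $p$. Hence

$$
\Gamma'(p)\ge\Gamma'(p_1)\Big(\frac{1-p}{1-p_1}\Big)^{N-1}\qquad\text{for } p_1\le p<1.
$$

**Indifference.** Since $p_1$ is an interior minimizer, $\Gamma'(p_1)=-\nu'(p_1)>0$. Since $p_2$ is also a minimizer,

$$
0=\int_{p_1}^{p_2}(\Gamma'+\nu')\,dp\ \ge\ \Gamma'(p_1)\int_{p_1}^{p_2}d(p)\,dp,
\qquad
d(p)=\Big(\frac{1-p}{1-p_1}\Big)^{N-1}-\Big(\frac{p_1}{p}\Big)^{1+1/\theta}.
$$

Thus $d(p')\le0$ for some $p'\in(p_1,p_2)$. The function $d$ has the sign of

$$
(N-1)\ln\frac{1-p}{1-p_1}+\Big(1+\frac1\theta\Big)\ln\frac p{p_1},
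$$

which is concave and vanishes at $p_1$. Therefore $d\le0$ on $[p',1)$, and we may extend the integral to $1$:

$$
0\ge\int_{p_1}^1 d(p)\,dp=\frac{1-p_1}{N}-\theta p_1\big(1-p_1^{1/\theta}\big)>\frac{1-p_1}N-\theta p_1 .
$$

This gives $p_1>1/(1+\theta N)$. The bound on $\bar R$ follows from $R(n)=\min(p(n)/\eta,R_0)$ and $R(1)=R_0$. ∎

### A.3 Two-Point Equilibria

Both constructions use the next lemma. Let $N\ge2$ and let every firm's rule be $Q_\zeta$. The flag probability and its derivative are

$$
f(p)=(1-\zeta)Np(1-p)^{N-1}+\zeta\big(1-(1-p)^N\big),\qquad
f'(p)=N(1-p)^{N-2}(1-c_\zeta p),
$$

where $c_\zeta=(1-\zeta)N+\zeta\in[1,N]$.

**Lemma A.1.** *Let $n_1>1$ and $p_1=p(n_1)$ satisfy $f'(p_1)>0$ and*

$$
\Delta:=f(\eta)-f(p_1)=\theta p_1f'(p_1)\,(1-1/n_1). \tag{6}
$$

*Put $f_\pi=f(p_1)+\pi\Delta$, and suppose $\pi\in(0,1)$ satisfies*

$$
\frac{\pi(1-\pi)}{f_\pi(1-f_\pi)}=\tau:=\frac{n_1-1}{W\,(v_0-v(n_1))\,\Delta^2}. \tag{7}
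$$

*Then choosing $1$ with probability $\pi$ and $n_1$ otherwise is an equilibrium, and $\bar R\le r(n_1)+\pi R_0$.*

*Proof.* A flag has probability $f_\pi\in(0,1)$. By Bayes' rule,

$$
x(\text{flag})-x(\text{pass})
=\frac{\operatorname{Cov}(v,\mathbf 1_{\text{flag}})}{\operatorname{Var}(\mathbf 1_{\text{flag}})}
=\frac{\pi(1-\pi)(v_0-v(n_1))\Delta}{f_\pi(1-f_\pi)} .
$$

By (7), the provider's objective is, up to a constant, $h(p)=\nu(p)+Df(p)$ with $D=(n_1-1)/\Delta$. Thus $h(\eta)=h(p_1)$. By (6), $Df'(p_1)=n_1/(\theta p_1)$, so $h'(p_1)=0$.

It remains to rule out all other investments. On $(0,\eta)$, the derivative $h'$ has the sign of $\chi(p)-\chi(p_1)$, where $\chi(p)=p^{1+1/\theta}f'(p)$. The function $\chi$ is strictly log-concave on $(0,1/c_\zeta)$ and non-positive on $[1/c_\zeta,1)$. Hence $I=\{h'\ge0\}$ is an interval, $h'>0$ in its interior, and $p_1$ is one of its endpoints.

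Because $h(\eta)=h(p_1)$, the derivative cannot be negative throughout $(p_1,\eta)$. So $p_1$ is the left endpoint of $I$. The function $h$ therefore decreases up to $p_1$, increases on $I$, and decreases afterwards. Its minimum on $(0,\eta]$ is attained at $p_1$ or $\eta$, and these two values are equal. ∎

### A.4 Proof of Proposition 5.2

Take $\zeta=1$. Since $R_0\le1$, we have $N\to\infty$. For $p_1=z/N$ and $n_1=(\eta N/z)^{1/\theta}$, the difference between the two sides of (6) is

$$
(1-z/N)^N-(1-\eta)^N-\theta z(1-z/N)^{N-1}(1-1/n_1).
$$

This expression is continuous in $z$ and tends to $e^{-z}(1-\theta z)$ for each $z>0$. The limit changes sign at $1/\theta$, so (6) has solutions with $z\to1/\theta$. For these solutions, $f'(p_1)>0$ and

$$
\Delta\to e^{-1/\theta},\qquad r(n_1)=\frac{1+o(1)}{\theta\eta N}=o(R_0).
$$

By (1), $v(n_1)=o(v_0)$, and so $\tau=O(N^{1/\theta}/(WR_0))$. Moreover,

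$$
\frac{N^{1/\theta}}W=\frac1N\Big(\frac N{N_*}\Big)^{(1+\theta)/\theta}. \tag{8}
$$

Hence $\tau=O(1/(NR_0))\to0$.

The left side of (7) is continuous, vanishes at $\pi=0$, and is at least $4\pi(1-\pi)$. So (7) eventually has a solution $\pi\in(0,\tau]$. Lemma A.1 gives the first claim. The second follows from (8) and Theorem 5.1. ∎

### A.5 Proof of Theorem 5.3

Write $u=n-1$, $\bar v=\mathbb E\,v(n)$, and $G_i(n)=\mathbb E[X_i\mid n]$.

**Indifference fixes the variance of beliefs.** Since $X_i=\mathbb E[v\mid s_i]$, we have $\operatorname{Var}X_i=\operatorname{Cov}(X_i,v)=\operatorname{Cov}(G_i(n),v(n))$. On the support of $\mu$, the function $G(n)+n/W$ is constant. Therefore

$$
\frac1m\sum_i\operatorname{Var}X_i=-\frac{\operatorname{Cov}(n,v)}W=\frac{\bar v\,\mathbb Eu-\mathbb E[uv]}{W}. \tag{9}
$$

**Incentives require variance.** Let $n>1$ lie in the support. It is an interior minimizer of $H$, so $G'(n)=-1/W$. The score of the count is

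$$
\sigma(y)=\frac{p'(n)\,(y-Np)}{p(1-p)}.
$$

It has mean zero and variance $J(n)=Np'(n)^2/(p(1-p))$, and $G_i'(n)=\mathbb E[X_i\sigma(Y_i)\mid n]$. By the Cauchy–Schwarz inequality,

$$
\frac1{W^2}\le\frac1m\sum_iG_i'(n)^2\le\frac{J(n)}m\sum_i\operatorname{Var}(X_i\mid n).
$$

Define $\psi(n)=1/(WuJ(n))$ for $n>1$ and $\psi(1)=0$. Divide the last inequality by $J(n)$ and integrate over $n>1$. Using $\mathbb E\operatorname{Var}(X_i\mid n)\le\operatorname{Var}X_i$ and (9), we get

$$
\mathbb E[u\,(v+\psi)]\le\bar v\,\mathbb Eu. \tag{10}
$$

**From costs to accident rates.** Let $\mathcal G=\{n:r(n)<R_0\}\subset(1,\infty)$ and $\alpha=\mu(\mathcal G)$. If $\alpha=0$, then $\bar R=R_0$ and the claim holds. Otherwise, let $\tilde{\mathbb E}$ denote expectation under $\mu$ reweighted by $u\mathbf 1_{\mathcal G}/\mathbb E[u\mathbf 1_{\mathcal G}]$.

The set $\mathcal G$ is an upper interval, so $\mathbb E[u\mathbf 1_{\mathcal G}]\ge\alpha\,\mathbb Eu$. Restricting the left side of (10) to $\mathcal G$, where $v=r$, gives

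$$
\bar v\ge\alpha\,\tilde{\mathbb E}[r+\psi].
$$

Since $u$ increases and $r$ decreases in $n$, their covariance conditional on $\mathcal G$ is non-positive. Hence

$$
\mathbb E[r\mathbf 1_{\mathcal G}]\ge\alpha\,\tilde{\mathbb E}\,r .
$$

Finally, $R\ge\omega v+(1-\omega)r\mathbf 1_{\mathcal G}$ pointwise. On $\mathcal G$ this is an equality, and outside $\mathcal G$ we have $R=R_0=\omega v_0\ge\omega v$. Combining the three inequalities,

$$
\bar R\ge\alpha\,\tilde{\mathbb E}[r+\omega\psi]\ge\alpha L,\qquad L=\inf_{n>1}\{r(n)+\omega\psi(n)\}.
$$

We also have $\bar R\ge(1-\alpha)R_0$. Eliminating $\alpha$ yields

$$
\frac1{\bar R}\le\frac1L+\frac1{R_0}. \tag{11}
$$

**Evaluating $L$.** For $p=\eta n^{-\theta}$, we have $J(n)=\theta^2Np/(n^2(1-p))$. Using $u\le n$ and $p\le r$, we obtain $\omega\psi\ge(1-r)\,\kappa r^{-(1+\theta)/\theta}$. By (4),

$$
r+\omega\psi\ \ge\ \max\big(r,(1-r)\Lambda\big)\ \ge\ \frac\Lambda{1+\Lambda}.
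$$

Thus $1/L\le1/\Lambda+1\le1/\Lambda+1/R_0$, and (11) gives the theorem. ∎

### A.6 Proof of Theorem 5.4

Let $r_1=\Lambda(1+\theta)/(1+2\theta)\in[\Lambda/2,\Lambda]$ be the minimizer in (4). Put $n_1=r_1^{-1/\theta}$ and $p_1=\eta r_1$. By (5) and $N=o(N_*)$, we have $Np_1\to0$ and $n_1\to\infty$. Uniformly in $\zeta\in[0,1]$,

$$
f(p_1)=(1+o(1))Np_1,\qquad f'(p_1)=(1+o(1))N.
$$

**Choosing the rule.** The difference between the two sides of (6) is continuous in $\zeta$ and equals

$$
f(\eta)-(1+\theta+o(1))\,N\eta r_1.
$$

At $\zeta=0$ it is eventually negative, because $f(\eta)=N\eta(1-\eta)^{N-1}\le N\eta r_1$. At $\zeta=1$ it is eventually positive, because $f(\eta)\ge\eta$. So some $\zeta$ solves (6). For this solution, $\Delta=(\theta+o(1))Np_1$ and $\zeta\eta\le f(\eta)\to0$.

**Choosing the mixture.** Since $r_1=o(R_0)$, (1) gives $v(n_1)=r_1=o(v_0)$. Therefore

$$
\tau f(p_1)=\frac{(1+o(1))\,n_1}{Wv_0\theta^2Np_1}
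=(1+o(1))\frac{\kappa\, r_1^{-(1+\theta)/\theta}}{R_0}
=(1+o(1))\frac{\Lambda-r_1}{R_0}\longrightarrow0 .
$$

Uniformly over $0\le\pi\le2\tau f(p_1)$, we have $f_\pi=(1+o(1))f(p_1)\to0$. On this interval, the left side of (7) is $(1+o(1))\pi/f(p_1)$. By continuity, (7) has a solution $\pi=(1+o(1))\tau f(p_1)$.

Lemma A.1 now gives an equilibrium with

$$
\bar R\le r_1+(1+o(1))(\Lambda-r_1)=(1+o(1))\Lambda .
$$

Theorem 5.3 and $\Lambda=o(R_0)$ give the matching lower bound. ∎

### A.7 Proof of Proposition 5.5

The hypothesis implies $R^{\mathrm{obs}}=\Theta(1/N_*)$ and $N_*R_0\to\infty$.

If $\bar R=O(1/N_*)$, Theorem 5.3 gives $1/\Lambda\ge1/\bar R-2/R_0=\Omega(N_*)$. By (5), $N=\Omega(N_*)$.

Conversely, let $N=\Omega(N_*)$ and $N'=\min(N,\lfloor N_*\rfloor)=\Theta(N_*)$. Flag the model if it fails any prompt in a uniformly random subset of $N'$ prompts. Given the total count, the flag probability does not depend on $n$ and is non-decreasing in the count. This is therefore a monotone rule, and it induces the same game as $Q_1$ with $N'$ prompts. Proposition 5.2 and (8) give $\bar R=O(1/N_*)$. ∎

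### A.8 Proof of Proposition 6.1

For (a), the hypotheses and Bernoulli's inequality give

$$
\eta(1+\theta N)\le1+\beta\rho k_m\le1+\beta(k_m-1)\le k_m^\beta=1/R_0 .
$$

Theorem 5.1 then gives $\bar R\ge R_0$, and $\bar R\le R_0$ always holds.

For (b), apply Theorem 5.1 and Proposition 5.2 with $N$ and with $mN$ prompts. The two infima are $(1+o(1))/(\theta\eta N)$ and $(1+o(1))/(\theta\eta mN)$. ∎

### A.9 Proof of Proposition 6.2

Let $\hat n=\max(1,(\theta W)^{1/(1+\theta)})$, and take the consistent beliefs $x_i\equiv v(\hat n)$. Then $G$ is constant, and the fine adds $Wn^{-\theta}$ to (3). The convex function $n+Wn^{-\theta}$ is minimized over $n\ge1$ at $\hat n$, and $R(\hat n)=R^{\mathrm{obs}}$. ∎

## B Extensions

### B.1 Irreducible Failures

If even a perfectly trained model sometimes fails, the lower bound becomes stronger.

**Proposition B.1.** *Let $p(n)=p_0+\eta n^{-\theta}$ with fixed $p_0>0$ and $p_0+\eta<1$. For all rules and every equilibrium,*

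$$
\bar R=\Omega\big(\min\{R_0,\ (NW)^{-\theta/(1+3\theta)}\}\big).
$$

*In particular, if $N_*R_0\to\infty$, then $\bar R=O(1/N_*)$ requires $N=\Omega(N_*^2)$.*

*Proof.* The derivation of (11) uses only that $p$ is smooth, with $p\in(0,1)$ and $p'\neq0$ for $n>1$. Now $p(1-p)$ is bounded away from zero, so $J(n)=O(Nr^2/n^2)$ and $\psi=\Omega(r^{-(1+2\theta)/\theta}/(NW))$. Minimizing over $r$ gives $L=\Omega((NW)^{-\theta/(1+3\theta)})$. The last claim follows from $N_*^{(1+3\theta)/\theta}=WN_*^2$. ∎

### B.2 Noisy Training

Randomness in training gives the firms a reason to read the report even when the provider does not mix. Suppose investment $n$ produces a model equivalent to $Z=\xi n$ data points, where $\xi\in[1,\bar\xi]$ is drawn independently after the choice of $n$. The audit and the firms' costs now depend on $Z$, so $X_i=\mathbb E[v(Z)\mid s_i]$ and $\bar R=\mathbb E\,R(Z)$. The provider still minimizes (3).

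**Proposition B.2.** *There is $c=c(\beta,\rho,\bar\xi)>0$ such that, for $N\le N_*$, all rules and equilibria satisfy*

$$
\bar R\ge c\,\min\Big\{R_0,\ \frac1{N_*}\Big(\frac{N_*}N\Big)^{\theta/(2+3\theta)}\Big\}.
$$

*In particular, if $N_*R_0\to\infty$, then $\bar R=O(1/N_*)$ still requires $N=\Omega(N_*)$.*

*Proof.* Below, $C$ denotes constants that depend only on $\beta,\rho,\bar\xi$. Put $\Xi=\bar\xi^{\,\theta}$, $\bar n=\mathbb En$, and $\ell=\mathbb E\,v(n)$. Since $R(Z)\ge R(n)/\Xi$, (1) gives $\ell\le(1+\beta)\Xi\bar R$. Markov's inequality gives

$$
\bar R\ge\frac{\min(R_0,(2\bar n)^{-\theta})}{2\Xi}.
$$

We may assume $\bar R<8^{-\theta}R_0/(2\Xi)$, since otherwise the claim holds. Then $\bar n>4$ and $\bar n\ge\bar R^{-1/\theta}/C$.

On the support, $G(n)+n/W$ equals its mean, which is $\mathbb E\,v(Z)+\bar n/W$. Since $v(Z)\le v(n)$, it follows that $G(n)\le\ell+\bar n/W$ there. Using $X_i\ge0$,

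$$
\frac1m\sum_i\mathbb EX_i^2=\frac1m\sum_i\mathbb E[X_i\,v(Z)]\le\mathbb E[v(n)G(n)]\le\ell\,(\ell+\bar n/W). \tag{12}
$$

Let $n\ge2$ lie in the support. Given $\xi$, the score of the count with respect to $n$ has second moment

$$
\frac{\theta^2Np(Z)}{n^2(1-p(Z))}\le\frac{\theta^2N\,n^{-2-\theta}}{1-2^{-\theta}}.
$$

We may differentiate under the expectation over the bounded variable $\xi$. The condition $G'(n)=-1/W$ and the Cauchy–Schwarz inequality give

$$
n^{2+\theta}\le CNW^2\,\frac1m\sum_i\mathbb E[X_i^2\mid n].
$$

By Jensen's inequality and $\bar n>4$, we have $\mathbb E[n^{2+\theta}\mathbf 1_{n\ge2}]\ge\bar n^{2+\theta}-2^{2+\theta}\ge\frac34\bar n^{2+\theta}$. Integrating the previous display and applying (12),

$$
\bar n^{2+\theta}\le C\big(NW^2\bar R^2+NW\bar R\,\bar n\big).
$$

So either $\bar n^{2+\theta}\le CNW^2\bar R^2$ or $\bar n^{1+\theta}\le CNW\bar R$. Substituting $\bar n\ge\bar R^{-1/\theta}/C$ gives, respectively,

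$$
C\bar R\ge\frac1{N_*}\Big(\frac{N_*}N\Big)^{\theta/(2+3\theta)}
\qquad\text{or}\qquad
C\bar R\ge\frac1{N_*}\Big(\frac{N_*}N\Big)^{\theta/(1+2\theta)} .
$$

For $N\le N_*$, the second inequality implies the first. ∎
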